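# ONLINE CONVEX OPTIMISATION WITH PERTURBED CONSTRAINTS: THE PRICE OF KNOWN DYNAMICS

Claude

*Autonomous unpublished manuscript*

# Bounded Violation under Known Dynamics

## 1 Introduction

In online convex optimisation with perturbed constraints [2], an agent knows a convex set $C$ and convex functions $g=(g^1,\dots,g^m)$. In round $t$ it plays $x_t\in C$, and then learns a convex cost $f_t$ and a perturbation $b_t\in\mathbb R^m$. Mittal [1] combines this model with a known matrix $A$ that predicts the motion of the benchmark. We study this combination for a single agent.

A *comparator* is a sequence $z_1,\dots,z_T\in C$ with

$$g(z_t)+b_t\le 0\ \text{ for all }t,\qquad \sum_{t<T}\|z_{t+1}-Az_t\|\le P .$$

The regret and the violation of the worst constraint are

$$R(t)=\sum_{i\le t}\big(f_i(x_i)-f_i(z_i)\big),\qquad \mathrm{Vio}(t)=\max_j\Big[\sum_{i\le t}\big(g^j(x_i)+b_i^j\big)\Big]^+ .$$

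Without long-term constraints, every non-expansive $A$ allows the same regret $O(\sqrt{T(1+P)})$ [3, 4]. The violation bounds stated in [1] are also the same for every $A$. We ask whether this reflects the problem itself: **how much violation must an agent accept in order to use the dynamics $A$?**

The answer depends on the arithmetic of the eigenvalues of $A$ on the unit circle. List them, up to conjugation, as $\zeta_1,\dots,\zeta_r$. Let $q$ be the least positive integer with all $\zeta_j^q=1$, and let $q=\infty$ if there is none. The results below are worst-case over problems with this spectrum. They use the normalisation of Section 2, with $T$ and $P$ known. The first three do not assume Slater's condition.

1. Regret $o(T)$ for $P=o(T)$ is compatible with violation at most $V$ if and only if $V\ge(1-1/m)q$. Thus one irrational rotation and two constraints rule out bounded violation. The lower bound holds in fixed dimension with Lipschitz constraints (Theorem 1).
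2. As $m\to\infty$, the optimal asymptotic regret per round at violation $V\ge1$ increases to exactly $\min_N\max_j|\mathbb E\zeta_j^N-1|$. The minimum is over random positive integers $N$ with $\mathbb EN\le V$ (Theorem 2).
3. For the golden-ratio rotation, with $P=1$ and any number of bounded constraints, the optimal violation at regret of order $\sqrt T$ has order $T^{1/4}$ (Theorem 3).
4. If a point feasible in every round is known, zero violation is possible. For $P=1$ and any number of bounded constraints, we find the order of the optimal regret for every spectrum. It can exceed $\sqrt T$ once $r\ge3$ (Theorem 4).

The closest earlier bounds are these. Valls et al. [2] obtain $O(\sqrt T)$ static regret and violation under Slater's condition. Yi et al. [6] use dynamical models, as in [4, 5], with general time-varying constraints. Their violation bounds are at best $O(\sqrt T)$ and do not depend on the dynamics. Bounded violation is known under Slater's condition for fixed constraints [7], and for constraints that change by less than the Slater margin per round [8]. The works [9, 10, 11] bound a stronger, cancellation-free violation against a fixed comparator, with periodic constraints treated in [11]. We know of no earlier result relating violation to the spectrum of the dynamics.

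Our algorithm is dynamic gradient descent [3, 4], projected onto a constraint with a delayed and averaged perturbation. For $A=I$ a delay of one round suffices, by an elementary telescoping argument for which we claim no novelty. The main work is to show that no algorithm beats the best distribution of delays. For this we reveal the decisive constraint gradually through a martingale, in the manner of Aumann and Maschler [12].

## 2 Assumptions

Fix $r\ge1$, a list $S=(\zeta_1,\dots,\zeta_r)$ with $\zeta_j=e^{2\pi\mathrm i\alpha_j}$, and a constant $\kappa\ge0$. Norms are Euclidean. A *problem* is a triple $(C,g,A)$, in any finite dimension, with the following properties.

**Bounded set.** $C$ is compact and convex. Each $x\in C$ has $\|x\|\le3/2$ and lies within distance $1$ of $\ker(A-I)$.

**Bounded constraints.** Each $g^j$ is continuous and convex, with $\max_Cg^j-\min_Cg^j\le1$. As in [1, 2], no Lipschitz bound on $g$ is assumed.

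**Non-expansiveness.** $\|A\|\le1$ and $AC\subseteq C$. Such a matrix is the orthogonal direct sum of an orthogonal matrix and a matrix $B$ of spectral radius less than $1$.

**Spectrum.** Every eigenvalue of modulus one is $1$, some $\zeta_j$ or some $\bar\zeta_j$. If $B$ is present, then $\sum_{k\ge0}\|B^k\|\le\kappa$.

Costs are convex and $1$-Lipschitz, and we only consider sequences that admit a comparator.

An algorithm has *guarantee* $(V,h,\mathcal E)$ if, for every such sequence and every comparator,

$$\mathrm{Vio}(t)\le V,\qquad R(t)\le ht+\mathcal E\qquad\text{for all }t\le T .$$

A rate $h\ge0$ is *achievable* for $(m,V)$ if, for every $P_T=o(T)$, there is $\mathcal E_T=o(T)$ such that every problem with $m$ constraints has an algorithm with guarantee $(V,h,\mathcal E_T)$. Let $h_m^*(V)$ be the infimum of the achievable rates. It is non-decreasing in $m$, since constraints can be repeated.

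Our algorithm is deterministic. The lower bounds also cover randomised algorithms whose guarantees hold in expectation. As usual for minimax bounds, the hard problems depend on $T$.

## 3 Lemmas and Proofs

A *filter* is the law $p=(p_k)_{k\ge1}$ of a random positive integer $N$ with finite mean. Put

$$\tau(p)=\mathbb EN,\qquad \mathrm{err}(p)=\max_j|\mathbb E\zeta_j^N-1| .$$

For $V\ge1$ and $\Lambda>0$, define

$$h_S(V)=\min_{\tau(p)\le V}\mathrm{err}(p),\qquad \theta(\Lambda)=\min_p\{\tau(p)+\Lambda\,\mathrm{err}(p)\}. \tag{1}$$

Laws with bounded mean are tight. Under weak convergence, $\mathrm{err}$ is continuous and $\tau$ is lower semicontinuous. Hence both minima are attained.

We call $\alpha$ *badly approximable* if $\max_j\mathrm{dist}(k\alpha_j,\mathbb Z)\ge c_\alpha k^{-1/r}$ for some $c_\alpha>0$ and all $k\ge1$. Such vectors exist for every $r$. The golden ratio is an example with $r=1$.

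### 3.1 Lemma 1

*For every $S$ and all $V,\Lambda\ge1$,*

$$h_S(V)\le7V^{-2/r},\qquad\theta(\Lambda)\le8\Lambda^{r/(r+2)} . \tag{2}$$

*If $\alpha$ is badly approximable, there is $c>0$ with $h_S(V)\ge cV^{-2/r}$ and $\theta(\Lambda)\ge c\Lambda^{r/(r+2)}$ for all $V\ge1$ and $\Lambda>0$.*

**Proof:**

Let $\ell=V^{-1/r}$, and let $\xi$ be uniform on the box $[0,\ell)^r$ in the torus $\mathbb R^r/\mathbb Z^r$. Let $N$ be its first return time to the box under translation by $\alpha$, and let $\xi'$ be the point of return.

For an invertible probability-preserving map, the first-return map of a set preserves the conditional measure on that set. The mean return time is at most the reciprocal of the measure of the set (Kac's lemma [13]). So $\xi'$ is uniform on the box and $\mathbb EN\le V$.

Now $\zeta_j^N=e^{2\pi\mathrm i(\xi'_j-\xi_j)}$. The difference $\xi_j'-\xi_j$ has mean zero and second moment at most $4\,\mathrm{Var}(\xi_j)=\ell^2/3$. From $|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$ we get $|\mathbb E\zeta_j^N-1|\le2\pi^2\ell^2/3\le7\ell^2$. Taking $V=\Lambda^{r/(r+2)}$ gives the bound on $\theta$.

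For the converse, use $1-\cos2\pi y\ge8\,\mathrm{dist}(y,\mathbb Z)^2$ and Jensen's inequality:

$$r\,\mathrm{err}(p)\ge\mathbb E\sum_j(1-\cos2\pi N\alpha_j)\ge8c_\alpha^2\,\mathbb EN^{-2/r}\ge8c_\alpha^2\,\tau(p)^{-2/r}.$$

This bounds $h_S$. For $\theta$, distinguish whether or not $\tau(p)\ge\Lambda^{r/(r+2)}$. ∎

### 3.2 Lemma 2

> **Algorithm 1: Dynamic gradient descent with filtered perturbations**
>
> **Input:** a filter $p$ and a point $x^\circ\in C$
>
> **Initialise:** $x_1=x^\circ$, $\ \rho=\sqrt{6(P+2)/T}$, $\ \pi_t=\sum_{k\ge t}p_k$
>
> **for** $t=1,\dots,T$ **do**
>
> $\quad$ Play $x_t$, and receive $b_t$ and a subgradient $f_t'$ at $x_t$ of norm at most $1$
>
> $\quad Y_{t+1}\leftarrow\{x\in C:\ g(x)\le\pi_{t+1}g(x^\circ)-\sum_{k\le t}p_kb_{t+1-k}\}$
>
> $\quad x_{t+1}\leftarrow$ the projection of $A(x_t-\rho f'_t-\pi_tx^\circ)+\pi_{t+1}x^\circ$ onto $Y_{t+1}$

*For all $t\le T$, Algorithm 1 satisfies*

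$$\boxed{R(t)\le\mathrm{err}(p)\,t+(\tau(p)+2\kappa)(P+4)+\sqrt{6T(P+2)}} \tag{3}$$

*If $x^\circ$ is the average of minimisers of $g^1,\dots,g^m$, then $\mathrm{Vio}(t)\le(1-1/m)\tau(p)$. If instead $g(x^\circ)+b_t\le0$ in every round, then $\mathrm{Vio}(t)=0$.*

**Proof:**

Set $z_t=0$ for $t\le0$, and $v_t=z_{t+1}-Az_t$ for $t<T$. Then $\sum_t\|v_t\|\le P+2$. Define

$$\tilde z_t=\pi_tx^\circ+\sum_kp_kz_{t-k},\qquad\tilde v_t=\sum_kp_kv_{t-k}.$$

By convexity $\tilde z_t\in Y_t$, so the projections are well defined. Also $\tilde z_1=x_1$, $\sum_{t\le T}\|\tilde v_t\|\le P+2$, and

$$\tilde z_{t+1}=A(\tilde z_t-\pi_tx^\circ)+\pi_{t+1}x^\circ+\tilde v_t .$$

(a) *Regret against $\tilde z$.* Let $d_t=\|x_t-\tilde z_t\|\le3$. Non-expansiveness gives $d_{t+1}\le\|x_t-\rho f_t'-\tilde z_t\|+\|\tilde v_t\|$. For non-negative numbers, $a\le b+c$ implies $a^2\le b^2+2ac$. Hence

$$d_{t+1}^2\le d_t^2-2\rho\langle f_t',x_t-\tilde z_t\rangle+\rho^2+6\|\tilde v_t\| .$$

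Summing, the regret against $\tilde z$ up to any time is at most $3(P+2)/\rho+\rho T/2=\sqrt{6T(P+2)}$.

(b) *Distance from $\tilde z$ to $z$.* We bound $\sum_{i\le t}\|\tilde z_i-z_i\|$. The terms $\pi_ix^\circ$ contribute at most $2\tau(p)$, because $\sum_i\pi_i=\tau(p)$.

On the subspace where $A$ is orthogonal,

$$z_{i-k}=A^{-k}z_i-\sum_{j=1}^kA^{j-1-k}v_{i-j}.$$

There the matrix $\sum_kp_kA^{-k}-I$ has norm at most $\mathrm{err}(p)$ and vanishes on $\ker(A-I)$. This subspace therefore contributes at most $\mathrm{err}(p)\,t+\tau(p)(P+2)$.

On the complementary subspace, $z_i=\sum_{j\ge1}B^{j-1}v_{i-j}$. The norms of these components sum to at most $\kappa(P+2)$, and so do those of their averages under $p$. Adding the three contributions to (a) proves (3).

(c) *Violation.* Let $c\in\mathbb R^m$ satisfy $c\le g(x^\circ)$ and $c\le-b_i$ for all $i$. By construction,

$$g(x_i)-c\le\pi_i\big(g(x^\circ)-c\big)+\sum_{k<i}p_k(-b_{i-k}-c).$$

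Sum over $i\le t$. Each non-negative vector $-b_i-c$ receives total weight at most $1$, so

$$\sum_{i\le t}\big(g(x_i)+b_i\big)\le\tau(p)\big(g(x^\circ)-c\big).$$

In the first case take $c^j=\min_Cg^j$. Convexity gives $g^j(x^\circ)-c^j\le1-1/m$. In the second case take $c=g(x^\circ)$. ∎

### 3.3 Lemma 3

Our lower bounds share one setting. Identify $\mathbb C^r$ with $\mathbb R^{2r}$, let $\mathbb B$ be its unit ball, and let $U=\mathrm{diag}(\zeta_j)$. An action is a pair $(\omega,y)$ with $\omega\in\mathbb B$, and

$$A=U\oplus I,\quad\omega_t=U^t\omega_0,\quad f_t(\omega,y)=\|\omega-\omega_t\|,\quad z_t=(\omega_t,y_t),\quad b_t=-g(z_t). \tag{4}$$

Only $y_t$ is random, and it does not depend on the agent's actions. Since $f_t(z_t)=0$, the comparator minimises each cost, as the benchmark in [1] does.

The closure of the powers of $U$ is a compact group. Consequently, the orbit $(\omega_t)$ visits any neighbourhood of any of its points with bounded gaps.

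*Let $m\ge2$, let $k\le q$ be a positive integer, and let $\epsilon>0$. There is $c=c(S,m,k,\epsilon)$ with the following property. For each $T\ge c$ there are a problem in dimension $2r+m$, with $m$ constraints that are $2$-Lipschitz, and a random sequence with $P\le c\sqrt T$, on which every algorithm has*

$$\boxed{\mathbb E\,\mathrm{Vio}(T)+\frac cT\,\mathbb ER(T)\ge\Big(1-\frac1m\Big)k-\epsilon} \tag{5}$$

**Proof:**

We attach a concave function of the constraint weights to each of $k$ points of the orbit. These functions are almost equal but have different breakpoints. A single random walk of the weights then collects the Jensen gaps of all $k$ functions.

Fix an integer $M\ge2$ and put $\delta=1/M$. Let $n$ be a multiple of $m!$, chosen in (d), and put $\nu=2(k+1)nM$.

(a) *Caps on the orbit.* Take $\omega_0=(1,\dots,1)/\sqrt r$. The points $\omega_1,\dots,\omega_k$ are distinct, because $k\le q$. Choose $\varrho\in(0,1]$ so that their squared distances are at least $8\varrho$. On $\mathbb B$ define

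$$\gamma_j(\omega)=\Big[1-\frac{1-\langle\omega_j,\omega\rangle}{\varrho}\Big]^+\quad(1\le j\le k),\qquad\gamma_0=1-\sum_{j\ge1}\gamma_j .$$

For $j\ge1$, the function $\gamma_j$ is convex, $1/\varrho$-Lipschitz and takes values in $[0,1]$. If $\gamma_j(\omega)>0$, then $\|\omega-\omega_j\|^2<2\varrho$. So at most one of $\gamma_1,\dots,\gamma_k$ is positive at any point.

Choose $W$ so that, for each $j\ge1$, any $W$ consecutive rounds include one with $\gamma_j(\omega_t)\ge1-\delta$.

(b) *Concave functions.* Let $\Delta$ be the probability simplex in $\mathbb R^m$, with vertices $e_i$. Let $u_i=(e_1+\dots+e_i)/i$. For $2\le i\le m$, define the segment

$$\ell_i(\xi)=(1-\xi)u_{i-1}+\xi e_i,\qquad 0\le\xi\le1,$$

so that $\ell_i(1/i)=u_i$. Put $I_0=[0,1]$, and $I_j=[0,1]\cap\frac1n\big(\mathbb Z+\{0,\frac j{k+1}\}\big)$ for $1\le j\le k$. Each $I_j$ contains $0$, $1/i$ and $1$. Let $\Gamma_j=\bigcup_i\ell_i(I_j)$ and

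$$H_j(\lambda)=\min_{y\in\Gamma_j}\Big\{1-\langle\lambda,y\rangle+\frac\delta2\|y\|^2\Big\},\qquad\lambda\in\Delta .$$

Each $H_j$ is concave. Since $\Gamma_j$ contains all vertices,

$$1-\max_i\lambda_i\le H_j(\lambda)\le1-\max_i\lambda_i+\delta/2 . \tag{6}$$

Suppose $\lambda=\ell_i(\xi)$. We claim that the minimum is attained on segment $i$.

A point of a segment with smaller index is supported on the first $i-1$ coordinates, where $\lambda$ is constant. It is therefore no better than $u_{i-1}$. A point of a segment with larger index has its first $i$ coordinates equal to $(1-s)/i$ for some $s\in[0,1]$. Its value is at least $1+\frac1i\big(\frac\delta2(1-2s)-1+s\big)$, which is at least the value of $u_i$. This proves the claim.

On segment $i$ we have $u_i\perp e_i-u_{i-1}$. Completing the square, the value of $\ell_i(\xi')$ is a function of $\xi$ alone plus

$$\frac\delta2\|e_i-u_{i-1}\|^2(\xi'-\hat\xi)^2,\qquad\hat\xi=\frac1i+M\Big(\xi-\frac1i\Big).$$

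So a minimiser $y_j(\lambda)$ is obtained by rounding $\hat\xi$ to a nearest point of $I_j$. It follows that, on $\Gamma_0$,

$$0\le H_j-H_0\le n^{-2},\qquad\|y_j-y_0\|\le1/n . \tag{7}$$

For $j\ge1$, the function $\xi\mapsto H_j(\ell_i(\xi))$ is piecewise affine. At a breakpoint, $\hat\xi$ is the midpoint of two consecutive points of $I_j$. Then $2(k+1)n\hat\xi$ is an integer congruent to $j$ modulo $k+1$. Moreover $\nu\xi=2(k+1)n\big(\hat\xi+(M-1)/i\big)$, and $i$ divides $n$. Therefore

$$\text{at every breakpoint of }H_j,\quad\nu\xi\in\mathbb Z\ \text{ and }\ \nu\xi\equiv j\pmod{k+1}. \tag{8}$$

(c) *Constraints.* For $\lambda\in\Gamma_0$, let

$$H(\omega,\lambda)=\sum_{j=0}^k\gamma_j(\omega)H_j(\lambda)=H_0(\lambda)+\max_{j\ge1}\gamma_j(\omega)\big(H_j(\lambda)-H_0(\lambda)\big).$$

By (7), this is convex and $\mu$-Lipschitz in $\omega$, with $\mu=1/(\varrho n^2)$. On $C=\mathbb B\times\Delta$ define

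$$G^i(\omega,y)=\max_{\lambda\in\Gamma_0}\{H(\omega,\lambda)+\langle\lambda,y\rangle\}-\langle e_i,y\rangle,\qquad g=\frac G{1+\delta}.$$

By (6) the maximum is at most $1+\delta/2$. The choice $\lambda=u_m$ shows that it is at least $1$. So $0\le g^i\le1$. Each $g^i$ is convex, and it is $2$-Lipschitz when $\mu\le1$.

For $\lambda\in\Gamma_0$ we have

$$\langle\lambda,G(\omega,y)\rangle\ge H(\omega,\lambda),\quad\text{with equality at }y(\omega,\lambda):=\sum_{j=0}^k\gamma_j(\omega)y_j(\lambda). \tag{9}$$

The inequality is immediate. For the equality, average the inequalities $H_j(\lambda')+\langle\lambda',y_j(\lambda)\rangle\le H_j(\lambda)+\langle\lambda,y_j(\lambda)\rangle$ with weights $\gamma_j(\omega)$.

(d) *The walk.* Start at $\lambda^0=u_m=\ell_m(1/m)$. On segment $i$, one step changes $\xi$ by $\pm1/\nu$ with equal probabilities. At $\xi=1$ the walk stops at $e_i$. At $\xi=0$ it continues on segment $i-1$ from $u_{i-1}$, or stops at $e_1$ if $i=2$. The expected number of steps is at most $m\nu^2$.

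Divide time into blocks of $W$ rounds, and make one step in each full block. If the current point has $\nu\xi\equiv j\pmod{k+1}$ with $1\le j\le k$, step in the first round of the block with $\gamma_j(\omega_t)\ge1-\delta$. Otherwise step in the first round of the block. The position $\lambda^t$ after round $t$ is a martingale. In (4), take $y_t=y(\omega_t,\lambda^t)$.

Let $n$ be the largest multiple of $m!$ with $WMm\nu^2\le T$. By Markov's inequality, $\lambda^T$ is a vertex with probability at least $1-\delta$. By maximality $T\le4WMm\nu^2$, so

$$\mu\le\frac{16WmM^3(k+1)^2}{\varrho\,T}. \tag{10}$$

The point $y_0(\lambda^t)$ moves by at most $\sqrt2M/\nu\le1/n$ per round. With (7), this gives $P\le3T/n=O(\sqrt T)$.

(e) *The bound.* The action $x_t$ uses the walk only up to round $t-1$. By the martingale property and (9),

$$\begin{aligned}(1+\delta)\,\mathbb E\,\mathrm{Vio}(T)&\ge\mathbb E\sum_t\langle\lambda^T,G(x_t)-G(z_t)\rangle\\&=\mathbb E\sum_t\big[\langle\lambda^{t-1},G(x_t)\rangle-\langle\lambda^t,G(z_t)\rangle\big]\\&\ge\mathbb E\sum_t\big[H(\omega_t,\lambda^{t-1})-H(\omega_t,\lambda^t)\big]-\mu\,\mathbb ER(T).\end{aligned}$$

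By concavity, the conditional expectation of $H_j(\lambda^{t-1})-H_j(\lambda^t)$ given the past is non-negative for every $j\ge0$. For $j\ge1$, (8) shows that it can be positive only when $\gamma_j(\omega_t)\ge1-\delta$. Telescoping and using (6),

$$\begin{aligned}(1+\delta)\,\mathbb E\,\mathrm{Vio}(T)+\mu\,\mathbb ER(T)&\ge(1-\delta)\sum_{j=1}^k\big[H_j(u_m)-\mathbb EH_j(\lambda^T)\big]\\&\ge(1-\delta)\,k\Big(1-\frac1m-2\delta\Big).\end{aligned} \tag{11}$$

Divide by $1+\delta$ and take $M$ large. Since $R(T)\ge0$, (10) now gives (5). ∎

### 3.4 Theorem 1

*Let $m\ge1$ and $0\le V<\infty$, and read $0\cdot\infty$ as $0$. Under the assumptions of Section 2,*

$$\boxed{\text{the rate }0\text{ is achievable}\iff h_m^*(V)=0\iff V\ge\Big(1-\frac1m\Big)q} \tag{12}$$

*This remains true if only $2$-Lipschitz constraints in dimension $2r+m$ are allowed.*

**Proof:**

Suppose $V\ge(1-1/m)q$. If $q<\infty$, apply Lemma 2 with $N\equiv q$. The regret is $O(\sqrt{T(1+P)}+(q+\kappa)(1+P))$, which is $o(T)$.

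If $q=\infty$, then $m=1$ and every filter gives zero violation. Use the filter of Lemma 1 with mean at most $\sqrt{T/(P+4)}$. The right side of (3) is again $o(T)$.

Suppose $V<(1-1/m)q$. Choose $k\le q$ and $\epsilon>0$ with $V<(1-1/m)k-\epsilon$. By Lemma 3, every achievable rate satisfies $ch\ge(1-1/m)k-\epsilon-V>0$. ∎

### 3.5 Remark

For one badly approximable rotation, two Lipschitz constraints already force a polynomial trade-off. In Lemma 3 we can take $\varrho\asymp k^{-2}$. We can also take $W=O(k)$, since any $W$ consecutive orbit points are $O(1/W)$-dense in the circle.

With $M=8$, (10) gives $\mu=O(k^5/T)$. Taking $k=\lceil10V\rceil$ in (11), and using Lemmas 1 and 2 for the upper bound,

$$cV^{-4}\le h_2^*(V)\le7V^{-2}\qquad(V\ge1).$$

We have not determined the exponent for a fixed number of constraints. The next part shows that it is $-2$ in the limit of many constraints.

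# The Exact Trade-off with Many Constraints

## 1 Introduction

We keep the assumptions and notation of the first part. Lemma 2 gives $h_m^*(V)\le h_S(V)$ for all $m$ and all $V\ge1$. We show that this bound becomes exact as $m$ grows, including its constant. The method is to turn a dual solution of (1) into a family of constraints.

## 2 Lemmas and Proofs

### 2.1 Lemma 4

*For every $\Lambda>0$ there are $a,\omega_0\in\mathbb B$ with*

$$\Lambda\langle a,U^{-k}\omega_0-\omega_0\rangle\le k-\theta(\Lambda)\qquad\text{for all }k\ge1. \tag{13}$$

*Moreover, if $V\ge1$ and $h<h_S(V)$, then $V+\Lambda h<\theta(\Lambda)$ for some $\Lambda>0$.*

**Proof:**

Let $c$ range over the vectors of $\mathbb C^r$ with $\sum_j|c_j|\le1$. Then

$$\theta(\Lambda)=\min_p\max_c\sum_kp_k\Big[k-\Lambda\,\mathrm{Re}\sum_jc_j(\zeta_j^{-k}-1)\Big].$$

The expression is affine in each variable, and continuous when filters carry the norm $\sum_k k|p_k|$. Both domains are convex, and the domain of $c$ is compact. By the minimax theorem [14], some $c$ makes the bracket at least $\theta(\Lambda)$ for every $k$.

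Take $(\omega_0)_j=\sqrt{|c_j|}$ and $a_j=\bar c_j/\sqrt{|c_j|}$, with $a_j=0$ if $c_j=0$. Since $\langle a,w\rangle=\mathrm{Re}\sum_j\bar a_jw_j$, this gives (13).

For the second claim, consider the set

$$\{(V',h'):\ \tau(p)\le V'\text{ and }\mathrm{err}(p)\le h'\text{ for some }p\}.$$

It is convex and upward closed, and it is closed by the tightness argument after (1). It does not contain $(V,h)$, so a linear form with non-negative coefficients separates the two strictly. The set lies in the non-negative quadrant, so we can increase both coefficients slightly and keep the strict separation. Their ratio is the required $\Lambda$. ∎

### 2.2 Lemma 5

*Let $\Lambda>0$.*

*(i) For every $T$ there are a problem with $2^T$ constraints, a random sequence with $P\le1$, and a random index $s$ with the following property. For every algorithm, $X=\sum_{t\le T}(g^s(x_t)+b_t^s)$ satisfies*

$$\boxed{\Big(1+\frac{16\Lambda+1}T\Big)\mathbb EX+\frac\Lambda T\,\mathbb ER(T)\ge\theta(\Lambda)} \tag{14}$$

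*(ii) For every $V\ge1$, we have $V+\Lambda\lim_{m\to\infty}h_m^*(V)\ge\theta(\Lambda)$.*

**Proof:**

Write $\theta=\theta(\Lambda)$ and $K=4\Lambda$. The filter $N\equiv1$ shows that $\theta\le1+2\Lambda$. Take $a,\omega_0$ from Lemma 4. Fix a depth $n\ge1$ and a number $\delta\in(0,1]$.

(a) *A tree.* Take orthonormal vectors $e_u$ indexed by the sign strings $u$ of length less than $n$. For a string $v$ of length $|v|\le n$, put

$$\lambda_v=\sum_{j=1}^{|v|}v_j\,e_{v_1\dots v_{j-1}} .$$

For non-empty $v$, let $v^-$ be $v$ without its last sign, and put $\xi_v=\lambda_v+K(\lambda_v-\lambda_{v^-})$. Then

$$\begin{aligned}&\langle\lambda_u,\xi_v\rangle=|v|+K&&\text{if }v\text{ is a prefix of }u,\text{ including }u=v,\\ -1-K\le{}&\langle\lambda_u,\xi_v\rangle\le|u|&&\text{otherwise.}\end{aligned} \tag{15}$$

Indeed, if $u$ is a proper prefix of $v$, the inner product is $|u|$. If the strings first differ after $j$ common signs, it is $j-1$ or $j-1-K$.

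If $s$ is uniform on $\{\pm1\}^n$, the conditional mean of $\lambda_s$ given a prefix $u$ is $\lambda_u$. In particular $\mathbb E\lambda_s=0$.

(b) *Constraints.* Let $\Xi$ be the convex hull of the $\xi_v$. On $\mathbb B\times\Xi$ define the convex function

$$Q(\omega,\xi)=\max_{|u|<n}\Big\{\langle\lambda_u,\xi\rangle-|u|+\Lambda\langle a,U^{-|u|-1}\omega-\omega_0\rangle\Big\}.$$

The empty string gives $Q\ge-2\Lambda$, and (15) gives $Q\le6\Lambda$. For $s\in\{\pm1\}^n$, put

$$g^s=\frac{\delta Q(\omega,\xi)-\langle\lambda_s,\xi\rangle}Z,\qquad Z=n+16\Lambda+1 .$$

By (15), each $g^s$ varies by at most $1$.

The action is $(\omega,y)$ with $y=\sigma\xi$, so $C=\mathbb B\times\sigma\Xi$. Choose $\sigma>0$ so small that $\|y\|\le1/(2T)$ on $C$. Every sequence of the form (4) then has $P\le1$. We continue to describe actions by $\xi$.

(c) *One epoch.* Fix $\epsilon>0$. An epoch begins with *waiting rounds*, possibly none, which last until a time $t_0$ with $\Lambda\|\omega_{t_0}-\omega_0\|\le\epsilon$. Their number is at most some $W$ that does not depend on $n$. During them, the comparator uses a fixed point of $\Xi$.

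Then come $n$ *active rounds*, governed by a fresh uniform string $s\in\{\pm1\}^n$. In round $t=t_0+i$, the comparator uses $\xi_v$ with $v=s_1\dots s_i$.

Write $F(\omega,\xi)=Q(\omega,\xi)-\langle\lambda_s,\xi\rangle$ and $D_t=F(x_t)-F(z_t)$. In a waiting round, $s$ is independent of both actions, so $\mathbb ED_t\ge-8\Lambda$. In an active round we claim that

$$\mathbb ED_t\ge\theta-2\epsilon-\Lambda\,\mathbb Ef_t(x_t). \tag{16}$$

First bound $F(z_t)$, taking each term of the maximum in turn. Here $\langle\lambda_s,\xi_v\rangle=i+K$. If $v$ is a prefix of $u$, put $k=|u|+1-i\ge1$. By (15) and (13), the corresponding term of $F(z_t)$ is

$$-(i+k-1)+\Lambda\langle a,U^{-k}\omega_{t_0}-\omega_0\rangle\le1-i-\theta+\epsilon .$$

Every other term is at most $2\Lambda-i-K\le1-i-\theta$. Hence $F(z_t)\le1-i-\theta+\epsilon$.

For the agent's action $(\omega,\xi)$, keep only the term $u=v^-$. Since $\|U^{-i}\omega-\omega_{t_0}\|=f_t(x_t)$,

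$$F(x_t)\ge\langle\lambda_{v^-}-\lambda_s,\xi\rangle+1-i-\Lambda f_t(x_t)-\epsilon .$$

The action depends on $s$ only through $v^-$, so the inner product has mean zero. This proves (16).

For (i), take a single epoch with $n=T$, $\delta=1$ and $t_0=0$. Then (16) holds with $\epsilon=0$, and $ZX=\sum_tD_t$. Summing gives (14).

(d) *Many epochs.* For (ii), the number $m=2^n$ of constraints must stay fixed as $T$ grows. Run $L=\lfloor T/(n+W)\rfloor$ epochs with independent strings $s^1,\dots,s^L$, and fill any remaining time with waiting rounds. Epoch $l$ ends at a deterministic time $T_l\le l(n+W)$. Put $T_0=0$.

Let $s^{L+1}$ be one more independent uniform string. Let $J$ be independent of everything else, with

$$\Pr(J=l)=w_l:=\delta(1-\delta)^{l-1}\quad(l\le L),\qquad\Pr(J=L+1)=(1-\delta)^L .$$

We inspect constraint $s^J$ at time $T_{\min(J,L)}$.

A round of epoch $l$ is counted when $J\ge l$, so its $Q$-term has expected weight $\delta\Pr(J\ge l)=w_l$. On the event $J>l$, its linear term has mean zero, because $s^J$ is independent of that round. On the event $J=l$, of probability $w_l$, its linear term is the one in $D_t$.

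A guarantee $(V,h,\mathcal E_T)$ therefore implies

$$ZV\ge\sum_{l=1}^Lw_l\sum_{T_{l-1}<t\le T_l}\mathbb ED_t\ge\sum_{l=1}^Lw_l\Big[n(\theta-2\epsilon)-8\Lambda W-\Lambda\,\mathbb E\big(R(T_l)-R(T_{l-1})\big)\Big].$$

The weights are non-increasing. With $w_{L+1}=0$, summation by parts gives

$$\sum_lw_l\,\mathbb E\big(R(T_l)-R(T_{l-1})\big)=\sum_l(w_l-w_{l+1})\,\mathbb ER(T_l)\le h(n+W)\sum_lw_l+\delta\mathcal E_T .$$

Take $\delta=M/L$ for a constant $M$, and let $T\to\infty$. Then $\delta\mathcal E_T\to0$ and $\sum_lw_l\to1-e^{-M}$. Letting $M\to\infty$ and taking the infimum over achievable $h$, we obtain

$$(n+16\Lambda+1)V\ge n(\theta-2\epsilon)-8\Lambda W-\Lambda(n+W)\,h^*_{2^n}(V).$$

Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. ∎

### 2.3 Theorem 2

*Under the assumptions of the first part, for every $S$ and every $V\ge1$,*

$$\boxed{\lim_{m\to\infty}h_m^*(V)=\min\Big\{\max_j\big|\mathbb E\zeta_j^N-1\big|:\ N\in\{1,2,\dots\}\text{ random},\ \mathbb EN\le V\Big\}} \tag{17}$$

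*This quantity is at most $7V^{-2/r}$. It has order $V^{-2/r}$ when $\alpha$ is badly approximable.*

**Proof:**

The right side is $h_S(V)$, and Lemma 2 shows that the limit is at most $h_S(V)$. If it were smaller, Lemma 4 would give a $\Lambda$ contradicting Lemma 5(ii). The last two claims follow from Lemma 1. ∎

### 2.4 Theorem 3

*Let $r\le2$, let $\alpha$ be badly approximable, and let $P\ge1$. There is $c_1=c_1(\alpha,\kappa)\ge1$ such that the following holds whenever $c_1\sqrt{TP}\le\bar R\le T$. Let $V^*$ be the infimum of the $V$ for which every problem, with any number of bounded constraints, admits the guarantee $(V,0,\bar R)$. Then*

$$\boxed{V^*\asymp(T/\bar R)^{r/2}} \tag{18}$$

*with constants depending only on $\alpha$.*

**Proof:**

Lemma 1 gives a filter with $\tau(p)\le(21T/\bar R)^{r/2}\le21T/\bar R$ and $\mathrm{err}(p)\,T\le\bar R/3$. The other terms of (3) sum to at most $\big(105/c_1^2+(10\kappa+5)/c_1\big)\bar R$. For large $c_1$, this proves the upper bound.

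For the lower bound, take $\Lambda=\epsilon(T/\bar R)^{(r+2)/2}$ with $0<\epsilon\le1$. Then $\Lambda\le T$. Since $X\le\mathrm{Vio}(T)$, (14) and Lemma 1 give

$$18V\ge\theta(\Lambda)-\Lambda\bar R/T\ge\big(c\,\epsilon^{r/(r+2)}-\epsilon\big)(T/\bar R)^{r/2}.$$

The coefficient is positive for small $\epsilon$. ∎

### 2.5 Remark

For $S=(-1)$, the curve (17) equals $2(2-V)$ on $1\le V\le2$ and vanishes afterwards. For the golden-ratio rotation it has order $V^{-2}$. In that case, (18) gives violation of order $(T/P)^{1/4}$ at regret $c_1\sqrt{TP}$.

The constraints in Lemma 5 are bounded but steep, because $\sigma$ is small. Steepness is not the cause of (17). In part (i), take instead $\sigma=1/(\sqrt T+K)$. For $T\ge K^2$, each $g^s$ is then $5$-Lipschitz. Since $\|\xi_v-\xi_{v^-}\|\le1+2K$, we also have $P\le(1+2K)\sqrt T$. So the same curve is optimal for $5$-Lipschitz constraints if their number may grow with $T$. We do not claim (18) for uniformly Lipschitz constraints.

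# Zero Violation with a Known Feasible Point

## 1 Introduction

Under Slater's condition, [1] removes violation by tightening the constraints, following [15]. The amount of tightening depends on the Slater margin.

We now add the assumption that the agent knows a point $x^\circ\in C$ with $g(x^\circ)+b_t\le0$ for all $t$. Algorithm 1 then has no violation at any time, and it needs no margin. The dynamics still have a price, which now appears in the regret.

## 2 Analysis

### 2.1 Theorem 4

*Suppose such a point $x^\circ$ is known. For a suitable filter, Algorithm 1 has $\mathrm{Vio}(t)=0$ for all $t$, and*

$$\boxed{R(T)\le\sqrt{6T(P+2)}+(P+4)\Big(2\kappa+\theta\Big(\frac T{P+4}\Big)\Big)} \tag{19}$$

*For $P=1$, over problems with any number of bounded constraints, the minimax regret subject to zero violation satisfies*

$$\boxed{R^*(T)\asymp\sqrt T+\theta(T)} \tag{20}$$

*with constants depending only on $\kappa$. The lower bound holds even if $x^\circ$ has Slater margin $1/3$ and zero violation is required only at time $T$.*

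**Proof:**

Apply Lemma 2 with the filter attaining $\theta(T/(P+4))$. This gives (19). Since $\theta$ is non-decreasing, it also gives the upper bound in (20).

The lower bound of order $\sqrt T$ is the usual one. Take $C=[-1,1]$, $A=1$, $g=0$, $b_t=-1$, and linear costs with independent random signs.

For the other term, take the problem of Lemma 5(i) with $\Lambda=T$. With $\beta=17+1/T\le18$, inequality (14) reads $\beta\,\mathbb EX+\mathbb ER(T)\ge\theta(T)$. Append a coordinate $w\in[0,1/2]$, fixed by the dynamics and equal to zero for the comparator. Define

$$\hat g^s=\frac{g^s-4w}3,\qquad\hat b_t=\frac{b_t}3,\qquad\hat f_t=\frac{f_t+4\beta w}{73}.$$

All the assumptions still hold. Since $g^s+b_t^s\le1$ on $C$, any point with $w=1/2$ has margin $1/3$ in every round.

Let $\hat X$ and $\hat R$ be the constraint sum and the regret in the new problem. The terms in $w$ cancel, giving

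$$3\beta\hat X+73\hat R(T)=\beta X+R(T).$$

Zero violation implies $\hat X\le0$. Hence $\mathbb E\hat R(T)\ge\theta(T)/73$. ∎

### 2.2 Remark

If $r\le2$ and $P+4\le T$, then (2) and (19) give zero violation with regret $O(\sqrt{T(1+P)})$, whatever the frequencies.

For $r\ge3$ badly approximable frequencies and $P=1$, (20) gives

$$R^*(T)\asymp T^{r/(r+2)},$$

which is $T^{3/5}$ for three rotations. This lower bound uses $2^T$ constraints that are not uniformly Lipschitz. It therefore does not conflict with $O(\sqrt T)$ bounds whose constants depend on the number of constraints or on their Lipschitz constants.
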